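# Fixed-Time Extremum Seeking under Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether extremum seeking for a static map on $\mathbb R^n$ can meet a deadline that is independent of the initial conditions when the cost is measured in white noise of intensity $\sigma$. First, we construct a time-invariant sampled-data controller whose nominal input is $\varepsilon$-optimal, with probability at least $1-\delta$, at each time after $T^*\le Cn^8\sigma^2\varepsilon^{-2}\ln(1/\delta)$. This holds for every initial state and every radially unbounded convex cost. Neither the tuning nor $T^*$ involves any constant of the cost. The dependence on $\sigma$, $\varepsilon$ and $\delta$ is optimal for $\delta\le1/8$. The controller uses arbitrarily short sampling periods and large transients, and neither can be avoided. Second, we find a sharp growth threshold. For costs $[\ln(e+f)]^p$, with $p$ known and $f$ convex, radially unbounded and of minimum zero, a deadline exists if and only if $p>3/2$. Finally, for $n\ge2$, no controller has a deadline on the class of Polyak–Łojasiewicz costs, even if their coefficient is known.

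## I. Introduction

Extremum seeking control (ESC) minimizes an unknown cost using only its measured values [1]. Motivated by fixed-time stability [2] and fixed-time gradient flows [3], Poveda and Krstić [4], [5] asked for controllers whose convergence time is assigned in advance. They gave two designs. The gradient-based one handles costs that satisfy the Polyak–Łojasiewicz (PL) inequality, with a time bound that depends on the PL coefficient. The Newton-based one handles strictly convex costs, with a cost-independent bound and a local guarantee. In both, the remaining parameters are tuned to the cost, and in the first also to a compact set of initial conditions. Later work obtained local unbiased convergence in prescribed time using time-varying gains [6], and global practical asymptotic stability [7].

On a noiseless static map, however, every controller can be run twice as fast at no loss. With white measurement noise, doubling the speed is equivalent to doubling $\sigma^2$, and time becomes a limited resource. A controller that starts arbitrarily far from the minimizer must then acquire arbitrarily many digits of its location in bounded time. To our knowledge, it has not been established whether this is possible.

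### A. Contributions

1. We present a time-invariant controller with a finite-dimensional state that has one deadline for all initial states and all radially unbounded convex costs (Theorem 1). It needs only $n$, $\varepsilon$, $\delta$ and an upper bound on $\sigma$. For $\delta\le1/8$, its deadline is optimal up to a factor polynomial in $n$ (Proposition 1).
2. For a convex function of minimum zero observed through the known characteristic $[\ln(e+\cdot)]^p$, we show that a deadline exists exactly when $p>3/2$ (Theorem 2).
3. We show that for $n\ge2$ the PL class of [4] admits no deadline at any positive noise level (Theorem 3). Thus the two classes of costs in [4] behave in opposite ways under noise.

All results concern static maps with unrestricted inputs. The guarantees hold at each individual time, for the nominal input. Corollary 1 treats the dithered input.

### B. Relation to Earlier Work

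Noisy derivative-free convex optimization goes back to [8]; see also [9]–[12]. Those works count queries of fixed variance and assume a bounded domain or a known ball around the minimizer, together with a range or Lipschitz bound. The recent ones have a much better dependence on $n$ than ours. In dimension one, [13] obtains the sharp rate on an interval. Oracles of adjustable precision are studied in [14]. What is new here is a time bound that holds with no prior bound on the cost, its minimizer, or the controller state.

Several ingredients are borrowed. We adapt a Gaussian dither as in natural evolution strategies [15], [16], with first- and second-order demodulation as in [17] and [10]. Matching the measurement precision to the optimality gap appears in [8], [9], and our precision state resembles the temperature in [18]. Here that state moves in both directions under feedback, which is what removes the initial condition from the bound.

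### C. Organization

Section II gives the model and the auxiliary results. Sections III, IV and V treat convex, slowly growing and PL costs, respectively. Section VI concludes.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, $\mathbb B$ for the closed unit ball, and $\mathrm{Sym}_n$ for the symmetric matrices. The standard Gaussian measure is $\gamma$, and $\Phi$ is the standard normal distribution function. The letters $C,c$ denote positive constants that may change between lines. They are absolute unless stated otherwise. For a cost $\phi$ with minimum $\phi^*$, we denote a minimizer by $z^*$ and set $\Omega(v):=\{z:\phi(z)\le\phi^*+v\}$.

### B. Measurements and Fixed-Time Notions

The measured signal is
$$dY=\phi(z(t))\,dt+\sigma\,dW,\tag{1}$$
where $W$ is a Brownian motion and $\sigma>0$. A *controller* generates the applied input $z(t)$ and a nominal input $u(t)$ as nonanticipative measurable functionals of $Y$ and of an independent random seed. In all statements about $u(t)$, a trajectory whose input is unbounded on $[0,t]$ counts as a failure.

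**Definition 1.** A number $T$ is an *$(\varepsilon,\delta)$-deadline* of a controller on a class of costs if, for every cost in the class and every initial state,
$$\mathbb P\big(\phi(u(t))-\phi^*\le\varepsilon\big)\ge1-\delta\qquad\forall\,t\ge T.$$

Our negative results apply to all controllers, even those started from a single state. Our own controllers hold $z$ constant for a time $\Delta$ and read $y=(Y(t+\Delta)-Y(t))/\Delta$. They need only the following consequence of (1).

**Assumption 1.** A hold of length $\Delta$ returns $y=\phi(z)+d$. Conditionally on everything generated up to the start of the hold, $d$ has mean zero and variance at most $\sigma^2/\Delta$.

### C. Auxiliary Results

*Gaussian dilation.* The Gaussian isoperimetric inequality [19] states that $\gamma(K)=\Phi(q)$ implies $\gamma(K+\rho\mathbb B)\ge\Phi(q+\rho)$. Let $K$ be closed and convex, with $q>0$. Separation by a half-space gives $K\supset q\mathbb B$, so $\lambda K\supset K+(\lambda-1)q\mathbb B$ for $\lambda\geq1$. This yields the Landau–Shepp inequality [20]:
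$$K\supset q\mathbb B,\qquad\gamma(\lambda K)\ge\Phi(\lambda q)\quad\forall\,\lambda\ge1.\tag{2}$$

*Change of measure.* Let $\mathbb P_\phi$ be the joint law of $Y$ and the seed on $[0,T]$, and let $\mathbb P_0$ correspond to $\phi\equiv0$. If $\phi(z(t))$ is uniformly bounded, Girsanov's theorem [21] gives the density process
$$L_t^\phi=\exp\Big(\frac1{\sigma^2}\int_0^t\phi(z)\,dY-\frac1{2\sigma^2}\int_0^t\phi(z)^2ds\Big)\tag{3}$$
with respect to $\mathbb P_0$. For two such costs,
$$\mathrm{KL}(\mathbb P_\phi\|\mathbb P_{\tilde\phi})=\frac1{2\sigma^2}\,\mathbb E_\phi\int_0^T(\phi-\tilde\phi)^2(z(t))\,dt.\tag{4}$$
We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ [22].

Replacing the input by $0$ whenever $|z|>R$ does not change the probability of an event contained in $\{\sup_{[0,T]}|z|\le R\}$. Letting $R\to\infty$, it suffices to prove our impossibility results for controllers with bounded inputs, since the estimates will not depend on the bound.

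*Fractional Hardy inequality* [23]. For every $n\ge1$, $G\in L^2(\mathbb R^n)$ and $z\in\mathbb R^n$,
$$\int\frac{G(\zeta)^2}{|\zeta-z|^{1/2}}\,d\zeta\le C_n[G]^2,\qquad[G]^2:=\iint\frac{|G(\zeta)-G(\zeta')|^2}{|\zeta-\zeta'|^{n+1/2}}\,d\zeta\,d\zeta'.\tag{5}$$

## III. Fixed-Time Extremum Seeking for Convex Costs

### A. Qualitative Properties of the Cost Functions

**Assumption 2.** The function $\phi:\mathbb R^n\to\mathbb R$ is convex and radially unbounded.

No smoothness is required. The class contains all strongly convex costs and all costs allowed in the Newton-based design of [4]. Contracting toward $z^*$ shows that
$$\operatorname{vol}\Omega(\lambda v)\le\lambda^n\operatorname{vol}\Omega(v)\qquad\forall\,v>0,\ \lambda\ge1.\tag{6}$$

### B. Fixed-Time Dynamics

Fix $\varepsilon>0$ and $\delta\in(0,1/2]$, and set
$$a:=\frac1{400},\qquad\Lambda:=\ln\frac{8n}a>8,\qquad\beta:=\frac a{32n\sqrt\Lambda},\qquad N:=\Big\lceil\frac{48\Lambda}{\beta^2}\Big\rceil.$$
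For each *level* $j\in\mathbb Z_{\ge0}$, define a resolution, a hold time and a number of probes:
$$\theta_j:=\frac{a\varepsilon}{8\Lambda}e^{j/N},\qquad\Delta_j:=\frac{4\sigma^2}{\beta\theta_j^2},\qquad M_j:=\Big\lceil\frac{C_0n^2}{\beta^2}\ln\frac{n(j+2)}\delta\Big\rceil,\tag{7}$$
where $C_0\ge1$ is a constant.

The state is $x=(u,A,r,j)$. Here $u\in\mathbb R^n$ is the nominal input, the invertible matrix $A$ shapes the dither, and $r\in\mathbb R$ is a reference value for the cost. For $h=(v,w,S)\in\mathbb R^n\times\mathbb R\times\mathrm{Sym}_n$, let $|h|^2=|v|^2+w^2+|S|^2$ and
$$x\oplus h:=\big(u+Av,\ Ae^S,\ r+\theta_jw/\sqrt n,\ j\big).$$

The controller works in *cycles*, during which $x$ is constant. A cycle consists of $M_j$ probes and lasts $\tau_j:=M_j\Delta_j$. Each probe draws $\mu\sim\mathcal N(0,I_n)$, holds $z=u+A\mu$ for a time $\Delta_j$, and reads $y$. It then draws $\mu_0\sim\mathcal N(0,1)$ and records the bit
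$$b:=\mathbf 1\{y\le r+\theta_j\mu_0\}.\tag{8}$$
All draws are independent of the past. Define
$$m(\mu,\mu_0):=\Big(\mu,\ \frac{\mu_0}{\sqrt n},\ \mu\mu^\top-I\Big),\qquad\xi_0:=\Big(0,\ -\frac a{\sqrt n},\ \frac anI\Big).$$
Let $\hat P$ be the average of $b$ over the cycle, and let $\xi$ be $\xi_0$ plus the average of $b\,m(\mu,\mu_0)$. The cycle ends with one of three updates:

- **(R)** If $\hat P<4/5$, replace $r$ by $r+\theta_j$, and then $j$ by $j+1$.
- **(M)** If $\hat P\ge4/5$ and $|\xi|>\beta$, replace $x$ by $x\oplus(\xi/12)$, and then $j$ by $j+1$.
- **(D)** If $\hat P\ge4/5$ and $|\xi|\le\beta$, replace $j$ by $\max\{j-1,0\}$.

The offset $\xi_0$ lowers the reference and widens the dither, while the demodulated signal keeps most probes below the reference. When the two balance, $u$ is optimal up to $O(\theta_j)$ and the resolution is refined. Until they balance, the resolution coarsens and the cycles shorten geometrically. Any number of such cycles therefore fits into a bounded time.

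### C. Main Result

**Theorem 1.** *There are absolute constants $C_0$ and $C$ with the following property. Let $n\ge1$, $\sigma,\varepsilon>0$ and $\delta\in(0,1/2]$. There is a time*
$$T^*\le C\,n^8\,\frac{\sigma^2}{\varepsilon^2}\ln\frac1\delta,\tag{9}$$
*depending only on $(n,\sigma,\varepsilon,\delta)$, such that under Assumptions 1 and 2, and from every initial state, the controller of Section III-B satisfies:*

1. *almost surely, every bounded time interval contains finitely many probes;*
2. *$\mathbb P(\phi(u(t))-\phi^*\le\varepsilon)\ge1-\delta$ for every $t\ge T^*$.*

*Proof:* Steps 1–3 analyze the dynamics when the cycle averages are close to their noise-free means. Steps 4 and 5 account for the randomness.

**Step 1: The average system.** Fix $x$, write $\theta=\theta_j$, and define
$$s(\omega):=\frac{r-\phi(u+A\omega)}\theta,\qquad F:=\Phi\circ s,\qquad K:=\{(\omega,\omega_0):\omega_0\ge-s(\omega)\}.$$
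The function $s$ is concave, so $K\subset\mathbb R^{n+1}$ is closed and convex. Without noise, $b=\mathbf 1_K(\mu,\mu_0)$. The means of $b$ and $bm$ are then
$$P(x):=\gamma(K)=\mathbb EF(\mu),\qquad g(x):=\Big(\mathbb E[F\mu],\ \frac{D_0}{\sqrt n},\ \mathbb E[F(\mu\mu^\top-I)]\Big),$$
where $D_0:=\mathbb E\,\Phi'(s(\mu))$. We also set $D_1:=\mathbb E[F(\mu)(n-|\mu|^2)]$. Our Lyapunov function is
$$V(x):=aQ+\frac an\ln\frac{\operatorname{vol}\Omega(\theta)}{|\det A|}-P(x),\qquad Q:=\frac{r-\phi^*}\theta.\tag{10}$$

**Lemma 1.**

(a) *We have $|g|\le1/\sqrt2$ and $|P(x\oplus h)-P(x)-\langle g,h\rangle|\le3|h|^2$ for $|h|\le1/5$. Changing $j$ by one changes $P$ by at most $1/(4N)$.*

(b) *If $P\ge3/4$, then $\phi(u)<r$, $\phi\le r$ on $u+\frac12A\mathbb B$, and $V\ge aQ/2-1\ge-1$.*

(c) *If $3/4\le P\le9/10$, then $|g|\ge1/(20\sqrt n)$.*

*Proof:* (a) Direct computation gives $\mathbb Em=0$ and
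$$\mathbb E\langle m,h\rangle^2=|v|^2+w^2/n+2|S|^2\le2|h|^2.\tag{11}$$
Since $g=\mathbb E[(\mathbf 1_K-\frac12)m]$, the bound on $|g|$ follows.

Put $\bar v=(v,w/\sqrt n)$, and pad $S$ with zeros so that it acts on $\mathbb R^{n+1}$. Then $P(x\oplus th)$ is the probability that $t\bar v+e^{tS}X\in K$, with $X$ standard normal. Let $l_t$ be the log-density of this vector and $v_t:=e^{-tS}\bar v$. At the point $t\bar v+e^{tS}X$,
$$\partial_tl_t=X^\top SX-\operatorname{tr}S+v_t^\top X,\qquad\partial_t^2l_t=-2|SX|^2-4v_t^\top SX-|v_t|^2.$$
The derivative of $P(x\oplus th)$ at $t=0$ is therefore $\langle g,h\rangle$. For $t\in[0,1]$, its second derivative has absolute value at most
$$\mathbb E\big[(\partial_tl_t)^2+|\partial_t^2l_t|\big]\le6|S|^2+4|v_t|^2\le6|h|^2,$$
because $|v_t|^2\le e^{2/5}|\bar v|^2$. Finally, $|\theta\,\partial_\theta P|=|\mathbb E[s\Phi'(s)]|\le1/4$.

(b) Since $\Phi^{-1}(3/4)>1/2$, (2) gives $K\supset\frac12\mathbb B$. This proves the first two claims, and $Q>0$. Also $\mathbb P(s(\mu)\ge0)\ge2P-1\ge1/2$. The Gaussian density is at most $(2\pi)^{-n/2}<1/2$, so $\operatorname{vol}\Omega(Q\theta)\ge|\det A|$. By (6),
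$$V\ge aQ-a\ln\max\{1,Q\}-1\ge aQ/2-1.$$

(c) A change of variables gives
$$\gamma(\lambda K)=(2\pi)^{-n/2}\int\Phi(\lambda s(\omega))\,\lambda^ne^{-\lambda^2|\omega|^2/2}\,d\omega.$$
Differentiating at $\lambda=1$ and using (2) with $q=\Phi^{-1}(P)$, we obtain
$$\mathbb E[s\Phi'(s)]+D_1\ge q\Phi'(q)\ge0.21.$$
For every real $s$ we have $s\Phi'(s)\le3\Phi'(s)+0.01$. Hence $3D_0+D_1\ge1/5$, and $\sqrt n\,|g|\ge\max\{D_0,D_1\}\ge1/20$. $\square$

**Step 2: Balance certifies global near-optimality.**

**Lemma 2.** *If $P\ge3/4$ and $|g+\xi_0|\le2\beta$, then $aQ\le3$ and $V\le\Lambda-2$.*

*Proof:* The function $F$ is locally Lipschitz. Along every line it is unimodal with values in $[0,1]$, so its variation on that line is at most $2$. This justifies Gaussian integration by parts:
$$\mathbb E[F\mu]=\mathbb E\nabla F,\qquad\mathbb E[F(\mu\mu^\top-I)]=\mathbb E[\nabla F\,\mu^\top],\qquad D_1=-\mathbb E[\mu^\top\nabla F].$$
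The hypothesis therefore gives, for every unit vector $\mathbf e$,
$$|\mathbb E\nabla F|\le2\beta,\qquad D_0,D_1\in[a/2,2a],\qquad\mathbb E[(\mathbf e^\top\mu)\,\partial_{\mathbf e}F]\le-\frac a{2n}.\tag{12}$$

Let $H:=s(\mu)-\mu^\top\nabla s(\mu)$. By concavity, almost surely,
$$s(\omega)\le H+\nabla s(\mu)^\top\omega\qquad\forall\,\omega.\tag{13}$$
In particular $H\ge s(0)>0$. Moreover,
$$\mathbb E[\Phi'(s(\mu))H]=\mathbb E[s\Phi'(s)]+D_1\le1/2.$$

We first bound the set $\{s\ge-1\}$. Suppose that $s(R\mathbf e)\ge-1$ with $R>0$. By (13), $\partial_{\mathbf e}s(\mu)\ge-(1+H)/R$. Multiplying by $\Phi'(s(\mu))$ shows that the negative part of $\partial_{\mathbf e}F$ has mean at most $(D_0+1/2)/R\le1/R$. With (12), this gives
$$\mathbb E|\partial_{\mathbf e}F|\le2\beta+2/R.$$
Split the last expectation in (12) at $|\mathbf e^\top\mu|=\ell:=2\sqrt\Lambda$. On the tail, use $|t|\Phi'(t)\le\ell\Phi'(\ell)$ and the variation bound on lines parallel to $\mathbf e$. The result is
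$$\frac a{2n}\le\ell\Big(2\beta+\frac2R\Big)+2\ell\Phi'(\ell).$$
Here $2\beta\ell=a/(8n)$ and $2\ell\Phi'(\ell)\le e^{-\ell^2/4}=a/(8n)$. Thus $R\le8n\ell/a=1/(2\beta)$.

Since $r>\phi^*$, it follows that $\Omega(\theta)\subset u+(2\beta)^{-1}A\mathbb B$. Hence $\operatorname{vol}\Omega(\theta)\le\beta^{-n}|\det A|$, and $\omega^*:=A^{-1}(z^*-u)$ satisfies $|\omega^*|\le1/(2\beta)$.

Now apply (13) at $\omega^*$, where $s(\omega^*)=Q$. Multiply by $\Phi'(s(\mu))$ and take expectations:
$$D_0Q\le\tfrac12+2\beta|\omega^*|\le\tfrac32.$$
So $aQ\le3$, and $V\le3+a\ln(1/\beta)\le3+2a\Lambda\le\Lambda-2$. $\square$

**Step 3: Accurate runs.** Call a cycle *accurate* if
$$|\hat P-P|\le\beta/4\qquad\text{and}\qquad|\xi-\xi_0-g|\le\beta/4.$$
Let $x_k$ and $j_k$ denote the state and level during cycle $k$.

**Lemma 3.** *For every infinite sequence of accurate cycles there are indices $k_0\le k_1$ such that:*

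(i) *$j_{k+1}=j_k+1$ for $k<k_0$;*

(ii) *$j_{k'}-j_k\le(4N-(k'-k))/3$ for $k_0\le k\le k'\le k_1$, and $j_{k_1}=0$;*

(iii) *for $k\ge k_1$, we have $j_k\le4N/3$ and $u_k+\frac12A_k\mathbb B\subset\Omega(\varepsilon)$.*

*Proof:* In an accurate cycle,
$$|\xi-g|\le a\sqrt{2/n}+\beta/4\le1/(200\sqrt n).$$
Thus $|\xi|\le1$, and Lemma 1(a) gives
$$P(x\oplus\xi/12)-P(x)\ge\frac{|\xi|}{12}\Big(\frac34|\xi|-\frac1{200\sqrt n}\Big).\tag{14}$$

*Type (R) occurs only in an initial segment.* Consider a cycle of another type, so that $P\ge4/5-\beta/4$. If $P\le9/10$, Lemma 1(c) gives $|\xi|\ge9/(200\sqrt n)$. The cycle is then of type (M), and (14) is at least $|\xi|^2/24\ge\beta$. If $P>9/10$, (14) is at least $-10^{-6}$. In either case the next state has $P\ge4/5+\beta/4$, after allowing for the change of level. So the next cycle is not of type (R).

The initial segment is finite. Otherwise $\theta\to\infty$ and $r/\theta\to1/(e^{1/N}-1)$. By dominated convergence, $P\to\Phi(1/(e^{1/N}-1))>0.9$, which contradicts $\hat P<4/5$. After this segment, $P\ge3/4$ at all times, including between a move and its change of level.

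*Changes of $V$.* By (10),
$$V(x\oplus h)-V(x)=-\langle\xi_0,h\rangle-\big(P(x\oplus h)-P(x)\big).$$
In a cycle of type (M), the move therefore changes $V$ by at most
$$-\frac{|\xi|}{12}\Big(\frac34|\xi|-\frac\beta4\Big)\le-\frac{\beta^2}{24}\le-\frac{2\Lambda}N.$$
Raising the level adds at most $(a+1/4)/N$, by (6), Lemma 1(a) and $Q>0$. So type (M) decreases $V$ by at least $\Lambda/N$.

A cycle of type (D) starts at a state covered by Lemma 2. It increases $V$ by at most
$$3(e^{1/N}-1)+\frac1{4N}\le\frac4N\le\frac\Lambda{2N}.$$

*Counting.* Since $V\ge-1$, there is a first cycle $k_0$ of type (D), and (i) holds. Every cycle of type (D) starts with $V\le\Lambda-2$, and type (M) decreases $V$. Hence $-1\le V(x_k)\le\Lambda-1$ for all $k\ge k_0$.

Let $k_0\le k\le k'$, and suppose that cycles $k,\dots,k'-1$ comprise $n_M$ of type (M) and $n_D$ of type (D). The bounds on $V$ give $n_M\le n_D/2+N$. Equivalently,
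$$n_M-n_D\le\frac{4N-(k'-k)}3.\tag{15}$$
The left side equals $j_{k'}-j_k$ unless one of these cycles is of type (D) at level zero. Hence there is a first $k_1\ge k_0$ with $j_{k_1}=0$, and (ii) holds.

For $k\ge k_1$, apply (15) from the last visit to level zero. This gives $j_k\le4N/3$, so $\theta_{j_k}\le4\theta_0$. Lemma 1(b) gives $Q\le2\Lambda/a$. Therefore $r-\phi^*\le8\Lambda\theta_0/a=\varepsilon$, and (iii) follows from Lemma 1(b). $\square$

**Step 4: From accurate runs to a deadline.** Set $\bar\tau_j:=\sup_{i\ge j}\tau_i$ and
$$T^*:=4N\bar\tau_0+5\sum_{j\ge0}\bar\tau_j,\qquad B:=4N+3+\frac{T^*}{\min_{j\le2N}\tau_j}.\tag{16}$$

**Lemma 4.** *Suppose that each cycle at level $j$ is inaccurate with conditional probability at most $\pi_j$. If $T^*<\infty$ and $B\sum_j\pi_j\le\delta$, then item 1 of Theorem 1 holds, and*
$$\mathbb P\big(u(t)+\tfrac12A(t)\mathbb B\subset\Omega(\varepsilon)\big)\ge1-\delta\qquad\forall\,t\ge T^*.\tag{17}$$

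*Proof:* Consider first an infinite accurate run. By (i), the cycles before $k_0$ take a time at most $\sum_j\bar\tau_j$. By (ii), $j_k\ge(k_1-k-4N)/3$ for $k_0\le k<k_1$, so these cycles take at most $4N\bar\tau_0+3\sum_j\bar\tau_j$. Cycle $k_1$ thus starts by time $T^*-\bar\tau_0$.

Before $k_1$, each level is visited at most $4N+2$ times, by (i) and (ii). From $k_1$ on, (iii) bounds the cycle durations from below. Hence finitely many cycles start by time $T^*$, and the sum of $\pi_{j_k}$ over them is at most $B\sum_j\pi_j$.

Now consider the actual process, with cycle start times $t_k$, and condition on the past at the start of any cycle $k$. Every finite accurate sequence extends to an infinite one, by using the exact values $P$ and $g$ thereafter. So the preceding bound applies up to and including the first inaccurate cycle. Summing over the position of that cycle, we find that all cycles starting in $[t_k,t_k+T^*]$ are accurate with conditional probability at least $1-\delta$. On this event, $t_\infty:=\lim_it_i>t_k+T^*$, and the inclusion in (17) holds throughout $[t_k+T^*-\bar\tau_0,\,t_k+T^*]$.

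Fix $t$. On $\{t-T^*<t_\infty\le t\}$, the conditional probability of $\{t_\infty\le t\}$ at the start of cycle $k$ is eventually at most $\delta$. By Lévy's zero–one law it tends to one almost surely on that event. The event is therefore null. Taking all rational $t$ gives $t_\infty=\infty$ almost surely.

Finally, let $t\ge T^*$. The first cycle that starts at or after $t-T^*$ starts by $t-T^*+\bar\tau_0$. Applying the conditional bound to that cycle gives (17). $\square$

**Step 5: The effect of the noise.** Given the past, $\mu$ and $d$, the means of $b$ and $b\mu_0$ are $\Phi(s(\mu)-d/\theta)$ and $\Phi'(s(\mu)-d/\theta)$. By Assumption 1 and (7), $d/\theta$ has conditional mean zero and variance at most $\beta/4$. Since $|\Phi''|\le1/4$ and $|\Phi'''|\le2/5$, Taylor's formula shows that averaging over $d$ leaves biases of at most $\beta/32$ and $\beta/20$. By (11), the conditional means of $b$ and $bm$ before a probe are within $\beta/8$ of $P$ and $g$.

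The pair $(b,bm)$ has at most $(n+1)^2$ entries. Each is dominated in absolute value by the corresponding entry of $(1,m)$, which is independent of the past and subexponential with an absolute constant. Iterating the conditional exponential moment bound gives Bernstein's inequality: the average of the conditionally centered entries exceeds $\lambda\le1$ in absolute value with probability at most $2e^{-cM_j\lambda^2}$. With $\lambda=\beta/(8(n+1))$, we may take
$$\pi_j=2(n+1)^2\Big(\frac\delta{n(j+2)}\Big)^{cC_0}.\tag{18}$$

We have $N\le Cn^3$ and $j+2\le2Ne^{j/N}$. Hence $M_0\le M_j\le CM_0e^{j/N}$, and
$$\tau_0e^{-2j/N}\le\tau_j\le C\tau_0e^{-j/N},$$
with $C$ independent of $C_0$. Thus $T^*\le CN\tau_0$ and $B\le CN\le Cn^3$. By (18), a sufficiently large absolute $C_0$ ensures $B\sum_j\pi_j\le\delta$. Lemma 4 applies, and
$$T^*\le C\,n^7\Lambda^{11/2}\,\frac{\sigma^2}{\varepsilon^2}\ln\frac{2n}\delta,$$
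which implies (9). $\blacksquare$

### D. Discussion

**Corollary 1.** *In Theorem 1, suppose also that $\phi(z)-\phi^*\ge\frac\kappa2|z-z^*|^2$ for all $z$ and some unknown $\kappa>0$. Then, for each $t\ge T^*$, with probability at least $1-2\delta$,*
$$|z(t)-z^*|\le\sqrt{2\varepsilon/\kappa}\,\Big(1+2\sqrt n+2\sqrt{2\ln(1/\delta)}\Big).$$

*Proof:* On the event in (17), $|u-z^*|\le\sqrt{2\varepsilon/\kappa}$, and the operator norm of $A$ is at most $2\sqrt{2\varepsilon/\kappa}$. The dither in use at time $t$ is standard normal, because each hold is scheduled before its dither is drawn. By Gaussian concentration, its norm exceeds $\sqrt n+\sqrt{2\ln(1/\delta)}$ with probability at most $\delta$. $\blacksquare$

**Remark 1.** The proof of (17) uses only the interval $[t-T^*,t]$. If the cost is replaced without notice by another cost satisfying Assumption 2, the guarantee is restored within the same time $T^*$, with no reset.

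The next bound follows from standard testing arguments. The order $n^2/\varepsilon^2$ is known for fixed-variance queries [24].

**Proposition 1.** *Under (1), let $\delta\le1/8$. Every $(\varepsilon,\delta)$-deadline on the smooth strongly convex costs satisfies $T\ge c\,\sigma^2\varepsilon^{-2}(n^2+\ln(1/\delta))$.*

*Proof:* The function $t^2+\sin t$ is nonnegative for $t\ge0$, and its minimum is below $-1/5$. So the costs $5\varepsilon(|z|^2\pm\sin z_1)$ have disjoint $\varepsilon$-optimal sets. By (4) and the Bretagnolle–Huber inequality, $4\delta\ge\exp(-50\varepsilon^2T/\sigma^2)$. This gives the logarithmic term.

Next take $\lambda\sum_i(z_i^2+\iota_i\sin z_i)$, with $\lambda=20\varepsilon/n$ and independent uniform signs $\iota_i$. An $\varepsilon$-optimal $u$ has at most $n/4$ coordinates with $\iota_iu_i\ge0$. The expected number of such coordinates of $u(T)$ is therefore at most $3n/8$. Comparing costs that differ in one sign, (4) and Pinsker's inequality show that it is at least $\frac n2(1-\lambda\sqrt T/\sigma)$. Hence $T\ge\sigma^2/(16\lambda^2)$. $\blacksquare$

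Theorem 1 does not bound the transient, and no bound in terms of the initial cost gap is possible. Consider $\phi_k(z):=|3^{-k}z-\mathbf e_1|^2$, where $\mathbf e_1$ is the first coordinate vector. These costs have minimum zero and tend to $1$ locally uniformly.

**Proposition 2.** *Under (1), fix a controller, $T,\bar\phi>0$ and $\varepsilon<1/4$. As $k\to\infty$,*
$$\mathbb P_{\phi_k}\Big(\sup_{t\le T}\phi_k(z(t))\le\bar\phi,\ \ \phi_k(u(T))\le\varepsilon\Big)\to0.$$
*If the controller only reads averages over holds whose lengths are bounded away from zero, then $\mathbb P_{\phi_k}(\phi_k(u(T))\le\varepsilon)\to0$.*

*Proof:* The events $E_k:=\{\phi_k(u(T))\le\varepsilon\}$ are disjoint. The first probability is unchanged if the measured cost is $\min\{\phi_k,\bar\phi\}$. For that cost, the density (3) has second moment at most $e^{\bar\phi^2T/\sigma^2}$. By Cauchy–Schwarz, the squared probability is at most $e^{\bar\phi^2T/\sigma^2}\mathbb P_0(E_k)$, which tends to zero.

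In the second case, $u(T)$ depends on the seed and on boundedly many Gaussian readings. By Scheffé's lemma, their law converges in total variation to their law under the constant cost $1$. Disjointness again gives the claim. $\blacksquare$

## IV. Fixed-Time Extremum Seeking for Slowly Growing Costs

### A. Qualitative Properties of the Cost Functions

Theorem 1 uses the fact that a convex cost produces large signals far from its minimizer. We now ask how much those signals can be compressed.

**Assumption 3.** The cost is $\phi=\psi_p\circ f$, where $\psi_p(v):=[\ln(e+v)]^p$ and $p>0$ is known. The unknown function $f:\mathbb R^n\to\mathbb R$ is convex and radially unbounded, with $\min f=0$.

The case $p=1$, $f(z)=|z-z^*|$ models a source whose attenuation is measured in decibels. Halving $f$ from $2^k$ changes the cost by about $k^{p-1}$, which takes a time of about $\sigma^2k^{2-2p}$ to detect. This suggests a threshold at $p=3/2$.

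### B. Modified Dynamics

Use the controller of Section III-B with $\varepsilon$ replaced by $\psi_p^{-1}(1+\varepsilon)$, and make three changes:

1. At the start of each cycle, replace $r$ by $\min\{r,N\theta_j\}$.
2. Set $b=1$ exactly when $r+\theta_j\mu_0\ge0$ and $y\le\psi_p(r+\theta_j\mu_0)$.
3. Set $\Delta_j:=\sigma^2/(\lambda^3\theta_j^2\varsigma_j^2)$, where $\lambda:=\beta^2/400$ and $\varsigma_j:=\min_{[0,(2N+1)\theta_j]}\psi_p'$.

### C. Main Result

**Theorem 2.** *Let $n\ge1$, $\sigma,\varepsilon>0$ and $\delta\in(0,1/2]$.*

(a) *If $p>3/2$, Assumption 1 holds, and $C_0=C_0(n,p,\varepsilon)$ is large enough, then the modified controller has a finite $(\varepsilon,\delta)$-deadline on the class of Assumption 3.*

(b) *If $0<p\le3/2$, then under (1) no controller has a deadline on this class. More precisely, let $\phi_\zeta(z):=\psi_p(|z-\zeta|)$. For every controller and all $T,\nu>0$,*
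$$\inf_{\zeta\in\mathbb R^n}\mathbb P_{\phi_\zeta}\big(|u(T)-\zeta|\le\nu\big)=0.$$

*Proof:* **Step 1: Sufficiency.** Define $P$, $g$, $V$ and accuracy with $f$ in place of $\phi$. Along an accurate run, the clipping of $r$ can act only in the first cycle. Indeed, after type (R) or (M) we have $r/\theta\le(N+1)e^{-1/N}\le N$. After type (D), Lemma 2 and $\min f=0$ give $r/\theta\le3e^{1/N}/a\le N$. Lemmas 3 and 4 therefore remain valid.

Compare $b$ with $b^\circ:=\mathbf 1\{f(z)\le v\}$, where $v:=r+\theta_j\mu_0$. If $v<0$, both bits vanish. Suppose that they differ, that $\mu_0\le N$, and that $|d|\le\lambda\theta_j\varsigma_j$. Then $v\in[0,2N\theta_j]$ and $|\psi_p(f(z))-\psi_p(v)|\le|d|$. This forces $|f(z)-v|\le\lambda\theta_j$, an event of probability at most $\lambda$. With Chebyshev's inequality for $\mu_0$ and $d$, we get
$$\mathbb P(b\ne b^\circ\mid\text{past})\le\lambda+N^{-2}+\lambda\le3\lambda.$$
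By (11), the biases of $b$ and $bm$ are at most $\sqrt{6\lambda}\le\beta/8$. So (18) holds again.

In the rest of this step, constants may depend on $(n,p,\varepsilon)$. Since $\psi_p'$ is positive and eventually decreasing, $\theta_j\varsigma_j\ge c(j+1)^{p-1}$. Hence
$$\tau_j\le C\tau_0\,\frac{\ln(j+2)}{(j+1)^{2p-2}},\qquad\min_{j\le2N}\tau_j\ge c\tau_0,$$
with constants independent of $C_0$, $\sigma$ and $\delta$. For $p>3/2$, the time $T^*$ in (16) is finite and $B$ is bounded independently of these three parameters. A large $C_0$ gives $B\sum_j\pi_j\le\delta$, and Lemma 4 proves (a).

**Step 2: A sensitivity bound.** Let $p\le3/2$, and define
$$\Gamma(z,\zeta):=\int\frac{(\phi_\zeta(z)-\phi_{\zeta'}(z))^2}{|\zeta-\zeta'|^{n+1/2}}\,d\zeta'.$$
Put $\rho=e+|z-\zeta|$, $\rho'=e+|z-\zeta'|$ and $l=|\ln(\rho'/\rho)|$. The mean value theorem gives
$$(\phi_\zeta(z)-\phi_{\zeta'}(z))^2\le3(l^2+l^3)\ln\rho.$$
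Substitute $\zeta'=\zeta+\rho\omega$. For $|\omega|\le1/2$ we have $l\le2|\omega|$. For all $\omega$,
$$l\le\ln(1+|\omega|)+\ln_+\frac1{|\omega-\bar\omega|},\qquad\bar\omega:=\frac{z-\zeta}\rho.$$
These bounds make $(l^2+l^3)|\omega|^{-n-1/2}$ integrable, uniformly in $\bar\omega$. Thus
$$\Gamma(z,\zeta)\le C_n\rho^{-1/2}\ln\rho\le2C_n\,\Theta(\rho^{-1/2}),\qquad\Theta(v):=v\ln(e+1/v).\tag{19}$$
The function $\Theta$ is increasing and concave, and $\int_0^1dv/\Theta(v)=\infty$.

**Step 3: Necessity.** Consider a controller with bounded input. Draw $\zeta$ from a density $\chi^2$, where $\chi\ge0$ is smooth and compactly supported. Write $L^\zeta_t$ for the density (3) associated with $\phi_\zeta$, and set
$$G_t(\zeta):=\chi(\zeta)\sqrt{L_t^\zeta},\qquad J(t):=\mathbb E_0[G_t]^2.$$
The joint law of $\zeta$ and the data up to time $t$ has density $G_t^2$ with respect to $d\zeta\otimes\mathbb P_0$. Denote its expectation by $\bar{\mathbb E}$. By (5), every point $\hat z$ determined by those data satisfies
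$$\bar{\mathbb E}\,|\hat z-\zeta|^{-1/2}\le C_nJ(t).\tag{20}$$

Itô's formula applied to $(L^\zeta L^{\zeta'})^{1/2}$ gives
$$\mathbb E_0|G_t(\zeta)-G_t(\zeta')|^2=|\chi(\zeta)-\chi(\zeta')|^2+\frac1{4\sigma^2}\,\mathbb E_0\int_0^tG_s(\zeta)G_s(\zeta')\,(\phi_\zeta-\phi_{\zeta'})^2(z(s))\,ds.$$
Integrate against the kernel in (5), and use $2G(\zeta)G(\zeta')\le G(\zeta)^2+G(\zeta')^2$. This yields
$$J(t)\le J(0)+\frac1{4\sigma^2}\int_0^t\bar{\mathbb E}\,\Gamma(z(s),\zeta)\,ds.$$
In particular $J$ is finite, since $\Gamma$ is bounded. By (19), Jensen's inequality and (20),
$$J(t)\le J(0)+\frac{C_n}{\sigma^2}\int_0^t\Theta(J(s))\,ds.$$
Let $\bar J(t)$ be the right side. Then $\dot{\bar J}\le C_n\sigma^{-2}\Theta(\bar J)$ almost everywhere, so
$$\int_{J(0)}^{\bar J(T)}\frac{dv}{\Theta(v)}\le\frac{C_nT}{\sigma^2}.$$

Replace $\chi$ by $R^{-n/2}\chi(\cdot/R)$ and let $R\to\infty$. Then $J(0)=R^{-1/2}[\chi]^2\to0$. Since the integral of $1/\Theta$ diverges at zero, $J(T)\to0$, uniformly over controllers. By (20) and Markov's inequality, the average probability of $|u(T)-\zeta|\le\nu$ is at most $C_n\sqrt\nu\,J(T)$. This proves (b). $\blacksquare$

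## V. Polyak–Łojasiewicz Costs

### A. Qualitative Properties of the Cost Functions

The following is the class used for the gradient-based design in [4].

**Assumption 4.** The function $\phi$ is $C^2$, radially unbounded, has a unique minimizer $z^*$, and satisfies $\phi(z)-\phi^*\le\frac1{2\kappa}|\nabla\phi(z)|^2$ for all $z$.

These costs grow at least quadratically, so the obstruction of Section IV is absent. A different one appears: the minimizer can lie in a valley too narrow to be detected.

### B. Main Result

**Theorem 3.** *Let $n\ge2$, $\kappa,\sigma,\nu>0$ and $\eta\in(0,1)$. Under (1), for every controller and every $T>0$, there is a cost satisfying Assumption 4 with coefficient $\kappa$ and $|z^*|=\nu/\eta$ such that*
$$\mathbb P\big(|u(T)-z^*|\le\nu\big)\le\eta.$$
*In particular, this class admits no $(\varepsilon,\delta)$-deadline for any $\varepsilon>0$ and $\delta<1$.*

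*Proof:* **Step 1: A family of valleys.** Fix a width $w>0$ and a unit vector $\mathbf e$. In this proof,
$$x:=\mathbf e^\top z,\qquad\rho:=|z-x\mathbf e|,\qquad\chi:=\frac{\rho^2}{w^2+\rho^2}.$$
Let $\vartheta$ be smooth and nonincreasing, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Define $\phi_\circ(z):=(1+|z|)^2$ and
$$\phi_{\mathbf e}(z):=\phi_\circ(z)-2(|z|+x)\,\vartheta(|z|)\,(1-\chi).$$
Then $|z-\mathbf e|^2\le\phi_{\mathbf e}\le\phi_\circ$, and
$$\phi_{\mathbf e}=(x-1)^2+\rho^2+2(|z|+x)\chi\qquad\text{for }|z|\le2.\tag{21}$$
The unique minimizer is $\mathbf e$, with value zero. The function is smooth away from the origin. It is $C^2$ at the origin, because $\chi$ is smooth and vanishes there to second order.

**Step 2: A PL coefficient independent of $w$.** We claim that $\phi_{\mathbf e}\le36|\nabla\phi_{\mathbf e}|^2$.

Along each ray from the origin, $\vartheta\,(1-\chi)$ is nonincreasing and at most one. For $|z|\ge2$, the radial derivative of $\phi_{\mathbf e}$ is therefore at least $2|z|-2\ge\frac23(1+|z|)$. This proves the claim there.

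Let $|z|\le2$. By continuity, we may assume that $\rho>0$. From (21),
$$\tfrac12\partial_x\phi_{\mathbf e}=x-1+\Big(1+\frac x{|z|}\Big)\chi,\tag{22}$$
$$\tfrac12\partial_\rho\phi_{\mathbf e}=\rho+\frac{\rho\chi}{|z|}+\frac{2(|z|+x)\chi(1-\chi)}\rho.\tag{23}$$
Put $q:=|\nabla\phi_{\mathbf e}|/2$. If $q\ge1/4$, the claim follows from $\phi_{\mathbf e}\le9$. Suppose that $q<1/4$, and note that every term in (23) is nonnegative.

If $x\le0$, (22) forces $\chi>3/4$ and $x/|z|>-1/4$. The second term of (23) then exceeds $1/4$, a contradiction. So $x>0$, and (23) gives $2\chi(1-\chi)\le q$. Hence $\chi<0.15$ or $\chi>0.85$.

If $\chi>0.85$, then (23) gives $\rho/|z|<0.3$, so $x/|z|>0.95$. This makes (22) exceed $1/2$, again a contradiction. Thus $\chi<0.15$, and (22)–(23) give
$$\chi\le q,\qquad|x-1|\le3q,\qquad\rho\le q,\qquad2(|z|+x)\chi\le\frac{\rho q}{1-\chi}\le2q^2.$$
By (21), $\phi_{\mathbf e}\le12q^2$, which proves the claim.

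**Step 3: The valley cannot be detected.** Draw $\mathbf e$ uniformly from the unit circle of a fixed plane. For fixed $z$, we have $\rho\ge|z||\sin\alpha|$ with $\alpha$ a uniform angle. The functions $\phi_\circ$ and $\phi_{\mathbf e}$ agree for $|z|\ge3$. For $|z|\le3$,
$$\mathbb E_{\mathbf e}(\phi_\circ-\phi_{\mathbf e})^2(z)\le16|z|^2\,\mathbb E_\alpha\frac{w^2}{w^2+|z|^2\sin^2\alpha}=\frac{16|z|^2w}{\sqrt{w^2+|z|^2}}\le48w.$$

Set $R=\nu/\eta$, and replace each function $\phi$ above by $\tilde\phi(z):=72\kappa R^2\phi(z/R)$. Then $\tilde\phi_{\mathbf e}$ satisfies Assumption 4 with coefficient $\kappa$ and minimizer $R\mathbf e$. By (4),
$$\mathbb E_{\mathbf e}\,\mathrm{KL}\big(\mathbb P_{\tilde\phi_\circ}\|\mathbb P_{\tilde\phi_{\mathbf e}}\big)\le24\,(72\kappa R^2)^2\,\frac{wT}{\sigma^2}.$$
Choose $w$ so small that, by Pinsker's inequality, the average total variation distance is at most $\eta/2$.

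Under $\tilde\phi_\circ$, the point $u(T)$ is independent of $\mathbf e$. A ball of radius $\nu$ covers a fraction at most $\arcsin(\nu/R)/\pi\le\eta/2$ of the circle of radius $R$. The average success probability under $\tilde\phi_{\mathbf e}$ is therefore at most $\eta$, and some $\mathbf e$ satisfies this bound. The last assertion follows from $\tilde\phi_{\mathbf e}(z)\ge72\kappa|z-z^*|^2$. $\blacksquare$

### C. Connections with Existing Results

Theorem 3 does not contradict [4], where the measurements are exact and the dither is tuned after the cost is fixed. It shows that, under white noise, no redesign can produce a convergence time that depends on the cost only through $\kappa$. This remains true when the distance to the minimizer is known. The costs in the proof have curvature that grows without bound as $w\to0$, so the theorem does not cover PL classes with a known Lipschitz constant for the gradient.

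## VI. Conclusions and Outlook

Under white measurement noise, one time-invariant controller meets one deadline for all radially unbounded convex costs and all initial states. In each fixed dimension and for $\delta\le1/8$, the best deadline has order $\sigma^2\varepsilon^{-2}\ln(1/\delta)$. For convex functions of minimum zero, a deadline survives the known compression $[\ln(e+\cdot)]^p$ exactly when $p>3/2$. The PL inequality alone gives no deadline when $n\ge2$.

Our constants were chosen to keep the proofs short and are far too conservative for direct implementation. The optimal dependence on the dimension, which we place between $n^2$ and $n^8$, remains open. Proposition 2 also raises the question of how slowly the convergence time can grow with the initial error when the sampling rate or the transient cost is limited.
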